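# The Worst-Case Cost of Output-Feedback Stochastic MPC under Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much indirect output-feedback stochastic Model Predictive Control (MPC) can lose against its own linear tube controller. We consider linear systems with convex constraints, a quadratic cost whose terminal weight is the cost-to-go of the tube controller, and a steady-state Kalman filter tuned to the variance proxies. For Gaussian noise with these variances, nothing is lost on average. For sub-Gaussian noise, we first show that the average cost is at most $\tau+2$ times the Gaussian cost of the tube controller, where $\tau$ is a computable measure of the filter's memory. We then show that this is optimal up to the additive constant: for every finite horizon, specially constructed systems with independent $\pm1$ noise approach the factor $\tau$. Lastly, we prove that the factor is at most $(\pi^{-2}+o(1))\ln^2\tau$ as $\tau\to\infty$ if the terminal time is infinite or is held fixed for $\lceil\tau\rceil$ steps at a time. For sufficiently long horizons, the constant $\pi^{-2}$ is optimal.

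## 1 Introduction

Stochastic MPC schemes are usually built around a linear tube controller. This controller fixes the constraint tightening and supplies a feasible fallback, which the online optimization tries to improve. A basic requirement is therefore that *optimizing should not make the closed loop worse than the fallback*.

For state feedback, the indirect-feedback scheme of Hewing et al. meets this requirement: its asymptotic average cost is at most that of the tube controller [6]. Muntwiler et al. combined the scheme with a Kalman filter [12]. The same argument applies there, because Gaussian innovations are independent. Later variants address risk-averse constraints [13] and distributional ambiguity [15].

Ao et al. extended the output-feedback scheme to conditionally sub-Gaussian noise [1], a noise class that has also been used in data-driven predictive control [17]. Their matrix variance proxies propagate like covariances, which yields closed-loop chance constraint satisfaction. For the average cost, however, they follow [9] and obtain only unspecified $\mathcal K_\infty$ functions of the noise level.

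This leaves open whether the comparison with the tube controller survives. There are reasons to expect that it does. The quadratic cost of every linear controller is largest for Gaussian noise, and Gaussian laws are also least favorable in unconstrained distributionally robust control [16]. On the other hand, certainty-equivalent controllers can in general be worse than open-loop ones [2]. To our knowledge, the question has not been studied for this scheme.

In this work, we show that the comparison fails by an unbounded factor, and we identify that factor. Non-Gaussian innovations can be uncorrelated and still predictable, and a constrained optimizer can be drawn into acting against them. The size of this effect is governed by one number, the *filter memory* $\tau$. Under the assumptions of Section 2, our contributions are:

1. A cost ratio of at most $\tau+2$, independent of the dimension, horizon and constraints;
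2. A cost ratio of at most $(\pi^{-1}\ln m+5)^2$, for any integer $m\ge\max\{\tau,1\}$, if the horizon is infinite or cyclic with period $m$;
3. Examples with independent $\pm1$ noise that match the leading terms of both bounds.

Our tools have classical sources. The first bound uses a martingale approximation in the style of Gordin [3]. The second rests on an inequality for projections onto nested convex sets. For nested *subspaces*, this is the Rademacher–Menshov inequality in its triangular-truncation form [10], whose constant $1/\pi$ is known [11]. The square-root factorization and the trace-norm estimate that we use appear in [5]. To pass to convex sets, we combine optimality conditions across time, as is done with Zames–Falb multipliers [18] and in last-iterate analysis [14]. Cyclic horizons were studied for stability in [8].

*Notation:* We write $\|x\|_V^2=x^\top Vx$ and $a_+=\max\{a,0\}$, and $e_k$ is the $k$-th unit vector. The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. As in [1], $X\sim\mathcal{SG}(\mu,\Sigma)$ means that $\mathbb E\exp(\lambda^\top(X-\mu))\le\exp(\|\lambda\|_\Sigma^2/2)$ for all $\lambda$. A *sign* is a uniform random element of $\{-1,1\}$.

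## 2 Problem statement

We study the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\epsilon_t,$$
with $(A,B)$ stabilizable and $(A,C)$ detectable.

**Assumption 1 (Noise).** *We have $x_0\sim\mathcal{SG}(\mu_0,\sigma_0^2I)$. Given their predecessors in the sequence $x_0,w_0,\epsilon_1,w_1,\epsilon_2,\dots$, the noise terms satisfy $w_t\sim\mathcal{SG}(0,\sigma_w^2I)$ and $\epsilon_t\sim\mathcal{SG}(0,\sigma_\epsilon^2I)$, where $\sigma_w,\sigma_\epsilon>0$.*

This is the noise model of [1], with the conditioning ordered so that its propagation rule applies to each term in turn. Let $\mathcal F_t=\sigma(x_0,w_{0:t-1},\epsilon_{1:t})$.

The controller of [1] is
$$
\begin{aligned}
z_{t+1}&=Az_t+Bv_t, & u_t&=v_t+K(\hat x_t-z_t),\\
\hat x_{t+1}&=A\hat x_t+Bu_t+L\nu_{t+1}, & \nu_{t+1}&=y_{t+1}-C(A\hat x_t+Bu_t),
\end{aligned}
$$
with $z_0=\hat x_0=\mu_0$. We take $L$ to be the steady-state Kalman gain for the covariances $\sigma_w^2I$ and $\sigma_\epsilon^2I$. The corresponding error and innovation covariances are $\Sigma$ and $S$. With the Schur-stable matrix $A_L=(I-LC)A$, the error $\tilde x_t=x_t-\hat x_t$ obeys
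$$\tilde x_{t+1}=A_L\tilde x_t+(I-LC)w_t-L\epsilon_{t+1},\qquad \nu_{t+1}=CA\tilde x_t+Cw_t+\epsilon_{t+1}.\tag{1}$$
By the *Gaussian model* we mean (1) with independent Gaussian noise of the above covariances and $\tilde x_0\sim\mathcal N(0,\Sigma)$.

The nominal input $v_t$ is the first element of the solution of
$$
\begin{aligned}
\min_{v_{\cdot|t}}\quad&\|\bar x_{H_t|t}\|_P^2+\sum_{i=0}^{H_t-1}\ell(\bar x_{i|t},\bar u_{i|t})\\
\text{s.t.}\quad&z_{i+1|t}=Az_{i|t}+Bv_{i|t},\quad \bar x_{i+1|t}=A\bar x_{i|t}+B\bar u_{i|t},\\
&\bar u_{i|t}=v_{i|t}+K(\bar x_{i|t}-z_{i|t}),\quad (z_{i|t},v_{i|t})\in\mathcal C_{t+i},\\
&z_{H_t|t}\in\mathcal Z_f,\quad z_{0|t}=z_t,\quad \bar x_{0|t}=\hat x_t .
\end{aligned}\tag{2}
$$
In [1], $\mathcal C_t=(\mathcal X\times\mathcal U)\ominus\mathcal E_t$ for probabilistic reachable sets $\mathcal E_t$. We call $t+H_t$ the *terminal time* and distinguish three horizons:

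- *Receding:* $H_t=H\ge1$, as in [1].
- *Cyclic with period $m$:* $H_t=H+m-1-(t\bmod m)$, so the terminal time moves once every $m$ steps.
- *Infinite:* $H_t=\infty$, without terminal cost or terminal set.

**Assumption 2 (Cost and constraints).**

*a. $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$.*

*b. $A_K=A+BK$ is Schur-stable and $P=A_K^\top PA_K+Q+K^\top RK$.*

*c. The sets $\mathcal C_t$ and $\mathcal Z_f$ are closed and convex. Every $z\in\mathcal Z_f$ satisfies $A_Kz\in\mathcal Z_f$ and $(z,Kz)\in\mathcal C_t$ for all $t$.*

*d. Problem (2) is feasible with finite cost at $t=0$.*

For all three horizons, the previous plan remains feasible when extended by $v=Kz$. Hence $(z_t,v_t)\in\mathcal C_t$ for all $t$, and the chance constraint guarantee of [1] applies.

We compare the closed-loop cost
$$J=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\,\ell(x_t,u_t)$$
with the average cost of $u_t=K\hat x_t$ in the Gaussian model,
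$$J_{\rm lin}=J_c+J_e,\qquad J_c=\operatorname{tr}(PLSL^\top),\qquad J_e=\operatorname{tr}(Q\Sigma).$$
Our goal is to find the largest possible value of $J/J_{\rm lin}$.

**Remark 1.** If $K$ is the LQR gain, the objective of (2) equals $\|\hat x_t\|_P^2+\sum_i\|v_{i|t}-Kz_{i|t}\|^2_{R+B^\top PB}$. The plan then ignores the measurements and only shapes the transient. Our question concerns other gains, such as those detuned to satisfy the chance constraints. These are the gains for which the optimization provides feedback.

## 3 Method

We first introduce the filter memory. Section 3.2 then describes replanning as a projection, and Section 3.3 isolates the predictable part of the innovations. Section 3.4 gives the inequality that is needed for cyclic and infinite horizons.

### 3.1 Filter memory

By (1), $\mathbb E[\nu_{t+1+j}\mid\mathcal F_t]=CAA_L^j\tilde x_t$. Future innovations are thus partly determined by the current estimation error. In the Gaussian model, this error is independent of the past measurements. For other noise laws, it can be a nonlinear function of them.

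**Definition 1 (Filter memory).** *The memory of the Kalman filter is*
$$\tau=\max_{\zeta\in\mathbb C,\ |\zeta|=1}\big\|S^{-1/2}CA(I-\zeta A_L)^{-1}\Sigma^{1/2}\big\|_2^2 .$$

Equivalently, $\tau$ is the least number such that, in the Gaussian model,
$$\operatorname{Cov}\Big(\sum_{j\ge1}\zeta^j\,\mathbb E[\nu_{t+j}\mid\mathcal F_t]\Big)\preceq\tau S\qquad\text{for all }|\zeta|=1.\tag{3}$$
If the terms with $j>m$ vanish, Jensen's inequality gives $\tau\le m$. For $A=C=I$, as in the surgical planning model of [1], the Riccati equation gives $\tau(\tau+1)=\sigma_\epsilon^2/\sigma_w^2$. The memory is therefore large when the sensor is noisy.

### 3.2 Replanning as a projection

Let $\mathbb H$ be the Hilbert space of sequences $r=(x_k,u_k)_{k\ge0}$ with $|r|^2=\sum_k\ell(x_k,u_k)<\infty$. Define $r_t\in\mathbb H$ by concatenating the past $(\hat x_k,u_k)_{k<t}$, the optimal prediction at time $t$, and its continuation under $u=Kx$.

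Let $\Gamma_tx\in\mathbb H$ vanish before time $t$ and equal $(A_K^jx,KA_K^jx)$ at time $t+j$. Assumption 2b gives $|\Gamma_tx|^2=\|x\|_P^2$. We write
$$r_t=r_{t-1}+d_t+\Delta_t,\qquad d_t=\Gamma_tL\nu_t .$$
Here $d_t$ is the effect of the new measurement, and $\Delta_t$ is the effect of changing the plan.

**Lemma 1 (Optimality conditions).** *Under Assumption 2, for all $t\ge1$,*
$$\langle r_t,\Delta_t\rangle\le0.\tag{4}$$
*If the terminal times at $s$ and at $t>s$ coincide, then also*
$$\langle r_s,\Delta_{s+1}+\dots+\Delta_t\rangle\ge0.\tag{5}$$

*Proof.* Describe a nominal input sequence by $c_k=v_k-Kz_k$, so that $u_k=K\hat x_k+c_k$. Let $\mathcal K_t$ be the convex set of sequences $c$ that agree with the applied values before $t$, are feasible for (2) with finite cost, and vanish from the terminal time on.

The trajectory associated with $c\in\mathcal K_t$ is $\Gamma_0\mu_0+d_1+\dots+d_t+\mathcal Lc$ for a fixed linear map $\mathcal L$. Its squared norm is the objective of (2) plus the past cost. If $c^t$ is the minimizer, then $\Delta_t=\mathcal L(c^t-c^{t-1})$ and
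$$\langle r_t,\mathcal L(c-c^t)\rangle\ge0\qquad\text{for all }c\in\mathcal K_t .$$
Assumption 2c gives $c^{t-1}\in\mathcal K_t$, which proves (4). If the terminal times coincide, then $c^t\in\mathcal K_s$, which proves (5). ∎

Inequality (4) implies $|r_t|\le|r_{t-1}+d_t|$, so all $r_t$ are square integrable. In the Gaussian model, $d_t$ is independent of $r_{t-1}$ and $\tilde x_t$ is independent of $\hat x_t$. This gives $J\le J_{\rm lin}$, which is the argument of [6].

### 3.3 Predictable part of the innovations

For general noise, we add to $r_t$ the expected effect of all future measurements. Define
$$F_t=\sum_{k>t}\mathbb E[d_k\mid\mathcal F_t]=\sum_{j\ge0}\Gamma_{t+1+j}LCAA_L^j\tilde x_t,\qquad D_t=d_t+F_t-F_{t-1}.$$
The tower property gives $\mathbb E[D_t\mid\mathcal F_{t-1}]=0$.

**Lemma 2 (Second moments).** *Under Assumptions 1 and 2, for fixed real numbers $h_1,\dots,h_m$ and as $t\to\infty$,*
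$$
\begin{aligned}
\mathbb E|F_t|^2&\le\tau J_c+o(1), & \mathbb E|D_t|^2&\le J_c+o(1),\\
\mathbb E\|\tilde x_t\|_Q^2&\le J_e+o(1), & \mathbb E\Big|\sum_{s=1}^mh_sd_{t+s}\Big|^2&\le J_c\sum_{s=1}^mh_s^2+o(1).
\end{aligned}
$$

*Proof.* Each of the four vectors is a fixed linear function of $\tilde x_0,w_0,\epsilon_1,\dots$. These terms are uncorrelated, and their covariances are bounded by their variance proxies. The influence of $\tilde x_0$ decays exponentially. It therefore suffices to consider the Gaussian model.

There, the $d_t$ are independent and centered with $\mathbb E|d_t|^2=J_c$, and $\tilde x_t$ has covariance $\Sigma$. This gives the last two bounds.

The $D_t$ are orthogonal with constant second moment, and $\sum_{t=1}^TD_t=\sum_{t=1}^Td_t+F_T-F_0$. Taking second moments, dividing by $T$ and letting $T\to\infty$ gives $\mathbb E|D_t|^2=J_c$.

Finally, let $\mathsf O(\zeta)$ be the matrix in Definition 1, and let
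$$\mathsf T(\zeta)=(Q+K^\top RK)^{1/2}(I-\zeta A_K)^{-1}LS^{1/2}.$$
By Parseval's identity, $J_c$ and $\mathbb E|F_t|^2$ are the averages of $\|\mathsf T\|_F^2$ and $\|\mathsf T\mathsf O\|_F^2$ over the unit circle. Hence $\mathbb E|F_t|^2\le\tau J_c$. ∎

### 3.4 Projections onto nested convex sets

When (5) holds, the growth of $|r_t|^2$ can be bounded by a quadratic form in the $d_t$ alone.

**Theorem 1 (Nested projections).** *For each $m\ge1$ there are real numbers $h_0,\dots,h_{m-1}$ with*
$$1+\sum_{j=0}^{m-1}h_j^2\le\Big(\frac{\ln m}{\pi}+3\Big)^2$$
*such that the following holds in every real Hilbert space. Let $r_s=r_{s-1}+d_s+\Delta_s$ for $1\le s\le m$. Suppose that (4) holds for $1\le t\le m$ and (5) holds for $0\le s<t\le m$. Then*
$$\Phi:=|r_m|^2-|r_0|^2-2\Big\langle r_0,\sum_{s=1}^md_s\Big\rangle$$
*satisfies*
$$|r_m-r_0|^2\le\Phi\le\Big|\sum_{s=1}^md_s\Big|^2+\sum_{n=1}^m\Big|\sum_{s=n}^mh_{s-n}d_s\Big|^2 .$$

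The proof is given in Appendix A.1. The inequality holds along each path, so the feasible sets may depend on the noise in any way.

## 4 Closed-loop performance

Let $\hat J$ be defined like $J$, with $\hat x_t$ in place of $x_t$. Minkowski's inequality and Lemma 2 give $\sqrt J\le\sqrt{\hat J}+\sqrt{J_e}$. By the Cauchy–Schwarz inequality,
$$\hat J\le\beta J_c\quad\Longrightarrow\quad J\le(1+\beta)J_{\rm lin}.\tag{6}$$
Since $F_t$ vanishes up to time $t$, we also have
$$\sum_{k\le t}\ell(\hat x_k,u_k)\le|r_t+F_t|^2.\tag{7}$$
It remains to bound the growth of the right-hand side.

### 4.1 Receding horizon

**Theorem 2 (Linear bound).** *Let Assumptions 1 and 2 hold. For each of the three horizons, $\hat J\le(1+\tau)J_c$, and*
$$J\le(\tau+2)\,J_{\rm lin}.$$

*Proof.* By (4),
$$
\begin{aligned}
|r_t+F_t|^2-|r_{t-1}+d_t+F_t|^2&=2\langle r_t+F_t,\Delta_t\rangle-|\Delta_t|^2\\
&\le2\langle F_t,\Delta_t\rangle-|\Delta_t|^2\le|F_t|^2 .
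\end{aligned}\tag{8}
$$
Moreover, $r_{t-1}+d_t+F_t=(r_{t-1}+F_{t-1})+D_t$, and the bracket is $\mathcal F_{t-1}$-measurable. Thus
$$\mathbb E|r_t+F_t|^2\le\mathbb E|r_{t-1}+F_{t-1}|^2+\mathbb E|D_t|^2+\mathbb E|F_t|^2 .$$
Summing over $t$ and applying Lemma 2, (7) and (6) proves the claim. ∎

Under Assumption 2, this replaces the $\mathcal K_\infty$ functions of [1, Theorem 3] by an explicit bound. The factor $\tau+2$ depends only on $A$, $C$ and $\sigma_\epsilon/\sigma_w$.

**Remark 2.** If a penalty $\lambda|\Delta_t|^2$ on plan changes is added to (2), then (4) becomes $\langle r_t,\Delta_t\rangle\le-\lambda|\Delta_t|^2$. The same proof applies with $\tau/(1+2\lambda)$ in place of $\tau$. Such a penalty damps the reaction to every measurement. The next result leaves the objective unchanged.

### 4.2 Cyclic and infinite horizon

**Theorem 3 (Logarithmic bound).** *Let Assumptions 1 and 2 hold. For a cyclic horizon with period $m$,*
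$$J\le\bigg[1+\Big(\frac{\ln m}{\pi}+3+\sqrt{\frac\tau m}\Big)^2\bigg]J_{\rm lin}.$$
*For the infinite horizon, this holds for every $m\ge1$.*

*Proof.* Let $t$ be a multiple of $m$, and put $r^-=r_{t+m-1}+d_{t+m}$. The terminal time is constant on $\{t,\dots,t+m-1\}$. By Lemma 1, Theorem 1 applies to $r_t,\dots,r_{t+m-1},r^-$, with the last plan change equal to zero. Let $\Phi_t$ be the resulting quantity and set $b=\pi^{-1}\ln m+3$. Lemma 2 gives
$$\mathbb E|r^--r_t|^2\le\mathbb E\Phi_t\le mb^2J_c+o(1).$$
Expanding the squares yields
$$
\begin{aligned}
|r^-+F_{t+m}|^2-|r_t+F_t|^2={}&\Phi_t+2\Big\langle r_t,\sum_{s=1}^mD_{t+s}\Big\rangle+2\langle r^--r_t,F_{t+m}\rangle\\
&+|F_{t+m}|^2-|F_t|^2 .
\end{aligned}
$$
The second term has mean zero. The third has mean at most $2b\sqrt{m\tau}\,J_c+o(1)$. The last two telescope over consecutive periods. By (8), replacing $r^-$ with $r_{t+m}$ adds at most $|F_{t+m}|^2$. Summing over periods and using (7), we obtain
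$$m\hat J\le\big(mb^2+2b\sqrt{m\tau}+\tau\big)J_c .$$
The claim follows from (6). ∎

For example, if $\tau=m=1000$, the factor in Theorem 3 is below $40$, whereas Theorem 2 gives $1002$.

## 5 Worst-case examples

We now show that the leading terms of both bounds are necessary. We call an instance of Assumptions 1 and 2 a *sign instance* if it has the following properties:

- All entries of all $w_t$ and $\epsilon_t$ are independent signs, $\sigma_w=\sigma_\epsilon=1$, and $x_0$ is deterministic.
- $A$ is Schur-stable and $K=0$.
- The tightened constraints and the terminal set are time-invariant polyhedral constraints on the state.

In a sign instance, the covariance of the noise equals its variance proxy. The Kalman filter is therefore correctly tuned, and $J_{\rm lin}$ is the actual cost of applying no input.

### 5.1 Receding horizon

**Theorem 4 (Linear loss).** *For all $H\ge1$, $\tau_0>0$ and $\varepsilon>0$, there is a sign instance with at most $H+14$ states and $\tau\le\tau_0$ on which the receding-horizon controller has*
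$$J\ge(\tau_0-\varepsilon)\,J_{\rm lin}.$$

The proof is given in Appendix A.3. The plant contains a slow planar mode, one coordinate of which is measured through a noisy sensor. The constraints cause the nominal state to record the recent noise, and this record determines the direction in which the input may act. Every move lowers the predicted cost. It also turns the estimate slightly toward the coming innovations, so that they push it outward. These pushes accumulate.

### 5.2 Cyclic and infinite horizon

**Theorem 5 (Logarithmic loss).** *For every integer $m\ge2$ and every $\varepsilon>0$, there is a sign instance with $\tau\le m$ such that*
$$J\ge\Big(\frac{\ln^2m}{\pi^2}-\varepsilon\Big)J_{\rm lin}$$
*for each of the three horizons, provided that $H_t>m$ for all $t$.*

The proof is given in Appendix A.4. Together, Theorems 2–5 give the following description of the worst case.

**Corollary 1.** *Take suprema over all instances of Assumptions 1 and 2. For every receding horizon $H$ and every $\tau_0>0$,*
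$$\tau_0\le\sup_{\tau\le\tau_0}\frac J{J_{\rm lin}}\le\tau_0+2 .$$
*Let $m\ge2$. For the infinite horizon, and for every cyclic horizon with period $m$ and $H>m$,*
$$\frac{\ln m}\pi\le\sup_{\tau\le m}\sqrt{\frac J{J_{\rm lin}}}\le\frac{\ln m}\pi+5 .$$

The examples use purpose-built polyhedra with many vertices. They limit what can be guaranteed for general convex constraints, and do not show that such losses are typical.

## 6 Conclusion

We studied whether output-feedback stochastic MPC retains the performance of its tube controller under sub-Gaussian noise. With a receding horizon, the worst-case cost ratio equals the filter memory up to an additive constant. With a suitable cyclic horizon or an infinite horizon, it grows like the squared logarithm of the memory. Open questions include the worst case for box constraints, and whether the logarithmic loss occurs in a fixed state dimension.

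## A Appendix

### A.1 Proof of Theorem 1

**Coefficients.** Let $a_j=4^{-j}\binom{2j}{j}$ be the coefficients of $(1-\zeta)^{-1/2}$. They are the moments of the arcsine law on $[0,1]$. They also satisfy $a_j^2\le1/(\pi j)$ for $j\ge1$, and $\sum_{j<m}a_j=2ma_m$. Set
$$\theta=1-\frac1m,\qquad\beta_j=a_j\theta^j,\qquad G=\sum_{j\ge0}\beta_j^2,\qquad k_j=\frac1G\sum_{i\ge0}\beta_i\beta_{i+j}.$$
Let $\eta_j$ be the coefficients of $(1-\theta\zeta)^{1/2}/(1-\zeta)$, and put $h_j=\sqrt G\,\eta_j$.

Write $(1-\zeta)^{1/2}=1-\sum_{i\ge1}c_i\zeta^i$. Then $c_i>0$ and $\sum_{i>j}c_i=a_j$, so
$$0\le\eta_j=\sqrt{1-\theta}+\sum_{i>j}c_i\theta^i\le m^{-1/2}+a_j .$$
With $\Lambda=\pi^{-1}\ln m$, it follows that
$$G\le1+\frac1\pi\ln\frac1{1-\theta^2}\le\Lambda+1,\qquad\sum_{j<m}\eta_j^2\le1+\frac4{\sqrt\pi}+\Big(1+\frac1\pi+\Lambda\Big)\le\Lambda+5 .$$
Hence $1+\sum_{j<m}h_j^2\le1+(\Lambda+1)(\Lambda+5)\le(\Lambda+3)^2$.

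**A monotone inverse.** For each $i$, the sequence $(\beta_{i+j})_j$ is the moment sequence of a positive measure on $[0,\theta]$. The same is therefore true of $(k_j)$ and of $b_j=k_j-k_{j+1}$. Moreover, $\sum_jb_j=k_0=1$. We claim that
$$\frac1{\sum_jb_j\zeta^j}=\gamma_0-\sum_{j\ge1}\gamma_j\zeta^j,\qquad\gamma_0>0,\quad\gamma_1\ge\gamma_2\ge\dots\ge0 .\tag{9}$$
This goes back to Kaluza [7], and we include a proof.

Write $b_j=b_0\langle e,X^je\rangle$ with a unit vector $e$ and an operator $0\preceq X\preceq I$. Let $x'$ be the component of $Xe$ orthogonal to $e$, and let $X'$ be the compression of $X$ to $e^\perp$. The Schur complement formula gives
$$\frac{b_0}{\sum_jb_j\zeta^j}=1-\zeta\langle e,Xe\rangle-\zeta^2\langle x',(I-\zeta X')^{-1}x'\rangle .$$
The numbers $\langle x',X'^jx'\rangle$ are nonnegative and nonincreasing, and $\|x'\|^2\le\langle e,X^2e\rangle\le\langle e,Xe\rangle$. This proves (9). Letting $\zeta\uparrow1$ shows that $(\gamma_j)$ is summable.

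**Combining the optimality conditions.** Put $f_s=\sum_{u=1}^sd_u$ and $g_s=\sum_{u=1}^s\Delta_u$, so that $r_s=r_0+f_s+g_s$. Then
$$\Phi=|f_m+g_m|^2+2\langle r_0,g_m\rangle,\tag{10}$$
and (5) gives $\Phi\ge|r_m-r_0|^2$.

Set $\Delta_s=0$ outside $\{1,\dots,m\}$. For integers $s\le m$, define
$$\psi'_s=\gamma_0\Delta_s-\sum_{j\ge1}\gamma_j\Delta_{s+j}.$$
Let $\psi_s=\psi_s'$ for $1\le s\le m$, and let $\psi_0=\sum_{s\le0}\psi_s'$. Since the $\gamma_j$ with $j\ge1$ are nonnegative and nonincreasing, summation by parts with (4) and (5) gives
$$\langle r_s,\psi_s\rangle\le0\qquad(0\le s\le m).\tag{11}$$
By (9), $\Delta_u=\sum_{t=u}^mb_{t-u}\psi'_t$ for all $u\le m$. Summing over $u\le s$ gives
$$g_s=\sum_{t=0}^mk_{(t-s)_+}\psi_t\qquad(0\le s\le m).$$
In particular, $g_m=\sum_t\psi_t$. Since $k_{(t-s)_+}+k_{(s-t)_+}=1+k_{|t-s|}$, we obtain
$$2\sum_s\langle g_s,\psi_s\rangle=|g_m|^2+\sum_{s,t}k_{|t-s|}\langle\psi_s,\psi_t\rangle .$$
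Summing (11) over $s$ and substituting into (10) now yields
$$\Phi\le|f_m|^2+2\sum_s\langle f_m-f_s,\psi_s\rangle-\sum_{s,t}k_{|t-s|}\langle\psi_s,\psi_t\rangle .\tag{12}$$

**Completing the squares.** Let $p_n=\sum_{s=0}^{\min\{n,m\}}\beta_{n-s}\psi_s$. The last sum in (12) equals $G^{-1}\sum_{n\ge0}|p_n|^2$.

The generating functions of $\beta$ and $\eta$ have product $1/(1-\zeta)$. Therefore $\sum_{s<u}\psi_s=\sum_{n=1}^u\eta_{u-n}p_{n-1}$, and
$$\sum_s\langle f_m-f_s,\psi_s\rangle=\sum_{u=1}^m\Big\langle d_u,\sum_{s<u}\psi_s\Big\rangle=\sum_{n=1}^m\Big\langle p_{n-1},\sum_{u=n}^m\eta_{u-n}d_u\Big\rangle .$$
Applying $2\langle p,q\rangle-G^{-1}|p|^2\le G|q|^2$ for each $n$ completes the proof. ∎

### A.2 Common ingredients of the examples

Both constructions use a small parameter $\kappa>0$. Every state or output coordinate whose noise is not specified receives an independent sign multiplied by $\kappa$. The matrices $Q$ and $R$ are diagonal, and every unspecified weight equals $\kappa$.

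A diagonal rescaling of states and outputs then turns all noise entries into signs, without changing $J$, $J_{\rm lin}$ or $\tau$. Since $K=0$, we have $u_t=v_t$.

We specify the tightened polyhedron directly. To obtain it as $\mathcal X\ominus\mathcal E$, take a bounded time-invariant probabilistic reachable set $\mathcal E$, and define $\mathcal X$ by relaxing each defining inequality by the support function of $\mathcal E$.

The following lemma makes the optimizer identify a noise symbol.

**Lemma 3 (Selection of a vertex).** *Let $b_\iota$ be finitely many vectors with $\|b_\iota\|\ge1$. Suppose that the cosine of the angle between any two of them is at most $1-8\gamma$, where $0<\gamma\le1/8$. Put*
$$\bar b_\iota=-\frac{b_\iota}{4\|b_\iota\|},\qquad\Psi_b(v)=\|v\|^2+\|b+v\|^2 .$$
*If $\|b-b_\iota\|\le\gamma$, then all nonnegative weights with $\sum_j\lambda_j\le1$ satisfy*
$$\Psi_b\Big(\sum_j\lambda_j\bar b_j\Big)\ge\Psi_b(\bar b_\iota)+\gamma(1-\lambda_\iota).$$

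*Proof.* The gradient of $\Psi_b$ at $\bar b_\iota$ is $(2\|b_\iota\|-1)b_\iota/\|b_\iota\|+2(b-b_\iota)$. The vectors $-\bar b_\iota$ and $\bar b_j-\bar b_\iota$, for $j\ne\iota$, have length at most $1/2$. Their inner products with this gradient are at least $2\gamma-\gamma$. The claim follows by convexity. ∎

### A.3 Proof of Theorem 4

**Plant and filter.** Let $a=\tau_0/(1+\tau_0)$. For small $\eta\ge0$, set
$$\alpha=1-\frac{\eta^2}2,\qquad l=1-\frac a\alpha,\qquad\sigma_1^2=l(1-\alpha a),\qquad\sigma_2^2+\sigma_3^2=1-l .$$
Fix the ratio $\sigma_2/\sigma_3>0$ so that the eight numbers $\pm\sigma_1\pm\sigma_2\pm\sigma_3$ are distinct at $\eta=0$. They remain uniformly separated for small $\eta$. The final instance will have $\eta>0$.

Let $\xi_t\in\{\pm1\}^4$ consist of independent signs. Consider states $p,\rho,q\in\mathbb R^2$ with
$$
\begin{aligned}
p_{t+1}&=\alpha p_t+u_t^p+\sigma_1\xi^1_{t+1}e_1,&\rho_{t+1}&=(\xi^2_{t+1},\xi^4_{t+1}),&q_{t+1}&=\rho_t+u_t^q,\\
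y_t^1&=e_1^\top p_t+\sigma_2e_1^\top\rho_t+\sigma_3\xi_t^3,&y_t^2&=e_2^\top\rho_t .
\end{aligned}
$$
These states start at zero. The variables $p$, $q$ and $u^q$ have weight one.

Write $\nu_t$ for the innovation of $y^1$, and $\tilde p_t$ for the estimation error of $e_1^\top p_t$. The scalar Riccati equation is solved by the prior variance $l$. This gives gain $l$, innovation variance $1$ and error variance $l(1-l)$. Thus
$$\nu_t=\alpha\tilde p_{t-1}+\sum_{i=1}^3\sigma_i\xi_t^i,\qquad\tilde p_t=a\tilde p_{t-1}+\sigma_1\xi_t^1-l\sum_{i=1}^3\sigma_i\xi_t^i,\tag{13}$$
and, for $t\ge1$,
$$\hat p_t=\alpha\hat p_{t-1}+u^p_{t-1}+l\nu_te_1,\qquad\hat\rho_t=(\sigma_2\nu_t,\ \xi_t^4+O(\kappa)).$$
The innovation of $y^2$ is unpredictable, and the states added below do not enter the measurements. Hence
$$\tau=\frac{\alpha^2l(1-l)}{(1-a)^2}=\frac{a(\alpha-a)}{(1-a)^2}\le\tau_0 .$$

**A signal that anticipates the innovations.** Let $\nu^\circ,\tilde p^\circ$ be the stationary solution of (13) at $\eta=0$. For $0<\beta<1$, put $\phi_t=\sum_{j\ge0}\beta^j\tilde p^\circ_{t-1-j}$. As $\beta\uparrow1$,
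$$\mathbb E[\phi_t\nu_t^\circ]=\frac{a(1-a)}{1-\beta a}\to a,\qquad\mathbb E(\phi_t-\phi_{t-1})^2\to a(1-a).$$
The second limit holds because $(1-\zeta)/(1-\beta\zeta)\to1$ boundedly on the unit circle, except at $\zeta=1$.

Note that $a^2/(a(1-a))=\tau_0$. We fix $\beta$ near one, truncate and normalize. For every sufficiently large $N$, this gives a linear function $\phi_t$ of the word $\omega_t=(\xi_{t-N},\dots,\xi_{t-1})$ with
$$\mathbb E(\phi_t-\phi_{t-1})^2=1,\qquad\chi:=\mathbb E[\phi_t\nu_t^\circ]>0,\qquad\chi^2>\tau_0-\varepsilon/2 .$$
In the actual system, we set $\xi_t=0$ for $t\le0$, so words may contain the blank symbol $0$.

For a word $\omega$, let $o_\omega=(\sin\eta\phi(\omega),\cos\eta\phi(\omega))$, and let $o_\omega^\perp$ be a unit normal to it. Let $\tilde p(\omega)$ be the result of running (13) from zero along $\omega$, and define
$$b_{\omega,\xi}=\Big(\sigma_2\big(\alpha\tilde p(\omega)+\textstyle\sum_{i=1}^3\sigma_i\xi^i\big),\ \xi^4\Big),\qquad\xi\in\{\pm1\}^4 .$$
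For fixed $\omega$, these sixteen vectors are uniformly bounded and separated, and their second coordinate is $\pm1$. Lemma 3 therefore applies with a constant $\gamma$ that is independent of $\omega$, $N$ and small $\eta$.

Also, $\|\hat\rho_t-b_{\omega_t,\xi_t}\|=O(a^N+\kappa)$ for $t\ge1$. We fix $N$ so that this is at most $\gamma$ for all small $\eta$ and $\kappa$.

**Constraints.** Number the words by distinct integers $j_\omega$, and put $\mathsf c(\omega)=(1,j_\omega,j_\omega^2)$. Each $\mathsf c(\omega)$ is a vertex of the convex hull of all these points and the origin. Let $\omega\xi$ denote the word obtained by appending $\xi$ and deleting the oldest symbol.

Add an input $u^s\in\mathbb R^3$ and a register
$$g_{t+1}=(s_t,u_t^p,u_t^q,u_t^s)\in\mathbb R^{10},$$
where $s_t$ is the last block of $g_t$. Fix $M\ge l\sup_t\|\nu_t\|_{L^\infty}/(1-\alpha)$. We constrain the nominal register to the convex hull $\mathcal P$ of the points
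$$0,\qquad(\mathsf c(\omega),0,0,0),\qquad(\mathsf c(\omega),\ \pm Mo_\omega^\perp,\ \bar b_{\omega,\xi},\ \mathsf c(\omega\xi)),\tag{14}$$
and the initial value $g_0=(0,0,0,\mathsf c(\omega_0))$, where $\omega_0$ is the blank word.

To start the recording at time zero, we make one adjustment to the initial state. We take $\rho_0=\hat\rho_0=b_{\omega_0,0}:=e_1$, and we include the pair $(\omega,\xi)=(\omega_0,0)$ in (14). The direction $e_1$ is uniformly separated from the other sixteen, so we may assume that $\gamma$ covers it too. Nothing else changes, since $y_0$ is not used.

Using $(H-2)_+$ delay states, we keep available the last $H-1$ values of the first entry of $u^s$. The terminal set requires these values to vanish and requires $g\in\mathcal P$.

With zero input, the nominal register moves to $(s,0,0,0)\in\mathcal P$. Hence Assumption 2 holds. The number of states is $15+(H-2)_+\le H+14$.

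**The closed loop.** Suppose that the nominal value of $s_t$ is $\mathsf c(\omega_t)$, as it is at $t=0$. The terminal constraint and (14) force all planned inputs after the first to vanish. Because $\mathsf c(\omega_t)$ is a vertex, the feasible first inputs are exactly
$$v^q=\sum_\xi\lambda_\xi\bar b_{\omega_t,\xi},\qquad v^s=\sum_\xi\lambda_\xi\mathsf c(\omega_t\xi),\qquad v^p\in\Big(\sum_\xi\lambda_\xi\Big)[-M,M]\,o_{\omega_t}^\perp,$$
with $\lambda_\xi\ge0$ and $\sum_\xi\lambda_\xi\le1$. Up to a constant, the objective is
$$\frac{\|\alpha\hat p_t+v^p\|^2}{1-\alpha^2}+2\kappa\|v^p\|^2+\Psi_{\hat\rho_t}(v^q)+\kappa\,\Xi(v^q,v^s),$$
where $\Xi$ is a fixed quadratic form.

The function $\Xi$ is Lipschitz in $\lambda$. By Lemma 3, for small $\kappa$ the last two terms are minimized only at $\lambda_{\xi_t}=1$. This choice also allows the largest range for $v^p$. The optimizer therefore selects $v^s=\mathsf c(\omega_{t+1})$, which continues the induction, and
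$$v^p=-\frac{\alpha}{1+2\kappa(1-\alpha^2)}\,o_{\omega_t}^\perp(o_{\omega_t}^\perp)^\top\hat p_t .$$
This input is admissible, because $\|\hat p_{t+1}\|\le\alpha\|\hat p_t\|+l|\nu_{t+1}|$ keeps $\|\hat p_t\|\le M$.

For fixed $\eta>0$ and $\kappa\to0$, the estimate converges, uniformly in time and in the noise, to the solution of the contracting recursion
$$\hat p_{t+1}=\alpha\,o_{\omega_t}o_{\omega_t}^\top\hat p_t+l\nu_{t+1}e_1 .\tag{15}$$
It remains to analyze (15) as $\eta\to0$.

**The average cost.** Put $Z_t=\eta\,o_{\omega_t}^\top\hat p_t-(1-a)\chi$ and $\pi_t=\alpha\cos(\eta(\phi_t-\phi_{t-1}))$. All noise variables are bounded, and $\nu_t-\nu_t^\circ=O(\eta^2+a^t)$. For $t>N+1$, equation (15) therefore gives
$$Z_t=\pi_tZ_{t-1}+\eta^2n_t+O(\eta^4+a^t),$$
where
$$n_t=(1-a)\Big(\phi_t\nu_t^\circ-\chi\,\frac{1+(\phi_t-\phi_{t-1})^2}2\Big).$$
The sequence $n_t$ is bounded, stationary and ergodic, with mean zero. Hence $\mathbb E|n_0+\dots+n_j|=o(j)$.

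For small $\eta$, we have $0<1-c\eta^2\le\pi_t\le\alpha$ with a constant $c$. The products $\Pi_j=\pi_t\cdots\pi_{t-j+1}$ thus satisfy $0\le\Pi_j-\Pi_{j+1}\le c\eta^2\alpha^j$. Unrolling the recursion and summing by parts gives
$$\limsup_{t\to\infty}\mathbb E|Z_t|\le c\eta^4\sum_{j\ge0}\alpha^j\,\mathbb E|n_0+\dots+n_j|+O(\eta^2).$$
The right-hand side tends to zero with $\eta$, because $\sum_jj\alpha^j=O(\eta^{-4})$.

For each $\eta$, choose $\kappa$ sufficiently small. The estimation error of $p$ is then bounded in $L^2$, uniformly in $\eta$, and so
$$\eta^2J\ge(1-a)^2\chi^2-o(1).$$
On the other hand, $J_{\rm lin}=\sigma_1^2/(1-\alpha^2)+O(1)$, which gives $\eta^2J_{\rm lin}\to(1-a)^2$. Thus $J/J_{\rm lin}\ge\tau_0-\varepsilon$ for small $\eta$. ∎

### A.4 Proof of Theorem 5

**An extremal basis.** Let $U\in\mathbb R^{m\times m}$ have columns $U_k=\sum_{j>k}e_j$. Its nonzero singular values are those of the triangular all-ones matrix of order $m-1$, namely
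$$\Big(2\sin\frac{(2k-1)\pi}{4m-2}\Big)^{-1},\qquad1\le k<m .$$
Consequently,
$$\|U\|_*\ge\frac{2m-1}\pi\sum_{k=1}^{m-1}\frac1{2k-1}\ge\frac{2m-1}{2\pi}\ln(2m-1)\ge\frac{m\ln m}\pi .$$
The polar decomposition gives an orthonormal basis $o_1,\dots,o_m$ with $\sum_ko_k^\top U_k=\|U\|_*$. By the Cauchy–Schwarz inequality,
$$\sum_{k=1}^m(o_k^\top U_k)^2\ge\frac{m\ln^2m}{\pi^2}.\tag{16}$$

**Plant and filter.** Fix $0<\eta<1$. Let $\xi_t,\beta_t\in\{\pm1\}^m$ and $\beta_t'\in\{\pm1\}$ consist of independent signs. Consider states $p^0,\dots,p^{m+1}\in\mathbb R^m$ and $\rho,q\in\mathbb R^{m+1}$, initially zero, with
$$
\begin{aligned}
p^0_{t+1}&=\xi_{t+1},&p^1_{t+1}&=p_t^0,&p^{k+1}_{t+1}&=p_t^k+u_t^k\quad(1\le k\le m),\\
\rho_{t+1}&=(\beta_{t+1},\beta'_{t+1}),&q_{t+1}&=\rho_t+u_t^q .
\end{aligned}
$$
The outputs are $\rho_t+\eta(p_t^0,0)$ and $e_k^\top p_t^k$ for $1\le k\le m$. The state $p^{m+1}$ has weight one, while $q$ and $u^q$ have weight $\eta$.

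Each step thus creates a *packet* $\iota=(\xi,\beta,\beta')$. The entry $\xi^k$ is measured when the packet has age $k$, and the main cost is paid at age $m+1$.

Different packets involve independent noise, so the Kalman filter treats them separately. An innovation more than $m$ steps ahead involves only packets that have not yet been created. By (3), $\tau\le m$.

As $\kappa\to0$, the estimate of $\rho$ at age zero converges to
$$b_\iota=\Big(\frac{\beta+\eta\xi}{1+\eta^2},\ \beta'\Big).$$
These vectors have norm at least one and pairwise different directions, so Lemma 3 applies. In the same limit, the estimate of $\xi$ at age $k$ is exact in its first $k$ entries. Its other entries are those of $\eta(\beta+\eta\xi)/(1+\eta^2)$.

**Constraints.** Add registers, initially zero, with
$$s^1_{t+1}=u_t^q,\qquad(s^{k+1}_{t+1},g^k_{t+1})=(s_t^k,u_t^k)\quad(1\le k\le m).$$
We impose the nominal constraints
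$$s^1\in\operatorname{conv}_\iota\{\bar b_\iota\},\qquad(s^{k+1},g^k)\in\operatorname{conv}_\iota\big\{(\bar b_\iota,\ \pm\sqrt m\operatorname{diag}(\xi)\,o_k)\big\},$$
and use the same polyhedron as the terminal set. The first hull contains zero by symmetry. The second contains $(s,0)$ for every $s$ in the first. Zero input is therefore always feasible, and Assumption 2 holds.

The input $u^q$ chosen at age zero travels with the packet as a label. If this label is the vertex $\bar b_\iota$, the input at age $k$ ranges over $[-\sqrt m,\sqrt m]\operatorname{diag}(\xi)o_k$.

**The closed loop.** Problem (2) separates over packets. Since $H_t>m$, all remaining inputs of an existing packet lie within the horizon.

We first let $\kappa\to0$. The inputs are bounded, each packet has finitely many noise outcomes, and the sections of a polytope depend continuously on the label. By the maximum theorem [4], the applied inputs converge to those of the limiting problems whenever the latter inputs are unique.

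At age zero, the limiting objective is
$$\eta\,\Psi_{b_\iota}(v^q)+\|\hat p^0+v^1+\dots+v^m\|^2 .$$
By Lemma 3, the first term has the unique minimizer $v^q=\bar b_\iota$. This label also lets the second term vanish, since the directions $\operatorname{diag}(\xi)o_k$ form an orthonormal basis and $\|\hat p^0\|\le\sqrt m$. Hence the label is $\bar b_\iota$.

At age $k\ge1$, the limiting objective is $\|\hat p^k+v^k+\dots+v^m\|^2$. By orthogonality, its unique minimizer cancels the component of $\hat p^k$ along $\operatorname{diag}(\xi)o_k$. Earlier inputs do not affect this component, and its size is at most $\sqrt m$. Therefore
$$u^k=-\operatorname{diag}(\xi)\,o_k\,o_k^\top(e_1+\dots+e_k)+O(\eta).$$
The packet thus ends at
$$p^{m+1}=\xi+\sum_{k=1}^mu^k=\operatorname{diag}(\xi)\sum_{k=1}^m(o_k^\top U_k)\,o_k+O(\eta).$$
One packet is completed at each step. As $\kappa\to0$, inequality (16) gives
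$$\liminf J\ge\frac{m\ln^2m}{\pi^2}-O(\eta),\qquad J_{\rm lin}\to m+\eta(m+1).$$
Choosing first $\eta$ and then $\kappa$ sufficiently small proves the theorem. ∎
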